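# HOW FAR CAN PREDETERMINED STEP SIZES ACCELERATE NASH REJECTION SAMPLING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nash Rejection Sampling (Nash-RS) solves a preference game with KL penalty $\tau$ by mirror ascent against a Gibbs opponent. Its known guarantee takes order $\tau^{-2}$ iterations to halve the KL divergence from the equilibrium. We study how much the exact update gains from step sizes in $(0,1)$ chosen in advance, in the worst case over finite games and reference policies. A periodic schedule lowers the halving time to $O(\tau^{-1-\nu})$, where $\nu=\log_{1+\sqrt2}2\approx0.786$. Every schedule needs $\widetilde\Omega(\tau^{-3/2})$ iterations, so none matches the $O(\tau^{-1})$ halving time of extragradient. For preference games a gap remains between these exponents. For the larger class of concave policy rewards with the same curvature and gradient bounds, we prove that $1+\nu$ is the optimal exponent. Finally, we determine the optimal asymptotic rate on preference games. For fixed $\tau$, the best contraction factor per iteration tends to $\exp(-4\operatorname{arcsinh}(\varpi\tau))$, where $\varpi=3.14159\ldots$. No method that combines win-rate vectors in logit space with fixed coefficients does better per evaluation.

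## 1 INTRODUCTION

Nash learning from human feedback (NLHF) aligns a language model with preferences that need not come from a scalar reward (Munos et al., 2024). Its target is the equilibrium of a KL-regularized two-player game. Nash-RS (Anonymous, 2026) removes one player in closed form and trains the other on its win rate against the resulting Gibbs opponent. With a constant step, the exact update contracts the KL error by $(1+\tau^2)^{-1}$ per iteration, whatever the number of responses.

Each iteration requires a fresh opponent, so the number of iterations matters. Extragradient methods need only $O(\tau^{-1})$ iterations to halve the error, but they change the update. Nash-RS ascends a concave objective, which suggests another route. In Euclidean space, occasional long steps reduce the dependence of gradient descent on the condition number $L$ from $L$ to $L^\nu$ (Altschuler & Parrilo, 2025). Here $L=1+\tau^{-2}$, so one might expect $\tau^{-2\nu}\approx\tau^{-1.573}$, or even $\tau^{-1}$ given the special form of the objective.

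We show that the entropic geometry imposes a second scale. Over a run of steps with total length below $\tau$, probabilities change by bounded factors, and Euclidean acceleration carries over. A step much longer than $\tau$ can move almost all the mass onto a response that was previously negligible. We construct games in which this happens repeatedly, so a schedule that relies almost entirely on such steps makes almost no progress. This limits the initial speed of convergence but not the asymptotic rate.

**Contributions.** All results concern the exact update, steps in $(0,1)$ that do not depend on the game, and the ratio of final to initial KL error.

- We give a periodic schedule with halving time $O(\tau^{-1-\nu})$, where $1+\nu\approx1.786$ (Theorem 2.1).
- We prove that every schedule has halving time $\widetilde\Omega(\tau^{-3/2})$ on preference games (Theorem 2.2).
- We prove that the exponent $1+\nu$ is optimal for concave policy rewards with the curvature and gradient bounds of Nash-RS (Theorem 2.3). The Euclidean rate $L^\nu$ is therefore unattainable on this class.
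- We find the exact asymptotic rate on preference games. It is optimal among all fixed-coefficient methods, including extragradient (Theorem 3.1).

### 1.1 Related Work

Linear convergence with $O(\tau^{-1})$ halving time is known for entropy-regularized matrix games (Cen et al., 2021) and for NLHF (Zhou et al., 2025; Tiapkin et al., 2025). Chebyshev steps go back to Young (1953), and Azizian et al. (2020) use polynomial approximation to bound the rates of game dynamics. Theorem 3.1 combines these tools with an inequality of Pick (1922).

The silver schedule is due to Altschuler & Parrilo (2025), and Bok & Altschuler (2024) extend it to Euclidean proximal steps. Our invariant is an entropic version of the composition inequalities of Zhang & Jiang (2024) and Grimmer et al. (2024). Euclidean lower bounds were developed by Ma & Chen (2026) and Jung et al. (2026), and matched to the silver exponent by Ye & Liu (2026), Liu & Ye (2026) and Jeong & Hong (2026). Appendix D adapts the bending function of Ye & Liu and the checkpoint argument of Jung et al. Euclidean instances cannot give more than $L^\nu$. The step beyond it, to $L^{(1+\nu)/2}$, comes from our Lemma 2.5.

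Relative smoothness alone does not permit acceleration (Dragomir et al., 2022), even for the entropy (Aguirre & Ostrovskii, 2026). Theorem 2.1 also uses the boundedness of the implicit reward.

## 2 STEP-SIZE SCHEDULES AND THE HALVING TIME

**Preliminaries.** Fix a prompt. A game consists of a finite response set, a full-support reference policy $\mu$, and a skew-symmetric matrix $A(y,y')=\mathcal P(y\succ y')-\frac12$ with entries in $[-\frac12,\frac12]$. Write

$$\beta=1/\tau,\qquad L=1+\beta^2,\qquad \rho=1+\sqrt2,\qquad \nu=\log_\rho2,\qquad \kappa=1+(\beta/\varpi)^2 .$$

The symbol $\varpi$ denotes the circle constant, since $\pi$ denotes a policy.

Let $\pi_\theta\propto\mu e^\theta$, with logits taken modulo constants. The Gibbs opponent $\pi_\theta^{\rm G}$ has logits $\mathsf G(\theta)=\beta A\pi_\theta$. The regularized equilibrium $\pi_\star$ is the unique policy equal to its own Gibbs opponent. Nash-RS starts from $\theta_0=0$ and iterates

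$$\theta_{t+1}=(1-\gamma_t)\theta_t+\gamma_t\,\mathsf G(\mathsf G(\theta_t)).\tag{2.1}$$

This is entropic mirror ascent on $\mathcal Z(\pi)-\mathrm{KL}(\pi\|\mu)$, for a policy reward $\mathcal Z$ with gradient $\mathsf G(\mathsf G(\theta))$.

We call a policy reward $\mathcal Z$ *admissible* if it is continuous, differentiable at full-support policies, and satisfies

$$0\le \mathcal Z(\pi)+\langle\nabla\mathcal Z(\pi),\pi'-\pi\rangle-\mathcal Z(\pi')\le\beta^2\,\mathrm{KL}(\pi'\|\pi),\qquad \operatorname{osc}\nabla\mathcal Z(\pi)\le\beta .$$

Here $\operatorname{osc}$ is the maximum minus the minimum. Every game gives an admissible reward (Anonymous, 2026, Lemma B.2 and Theorem 3.1). For a general admissible reward, (2.1) uses $\nabla\mathcal Z(\pi_t)$ in place of $\mathsf G(\mathsf G(\theta_t))$, and $\pi_\star$ is the maximizer.

Put $D_t=\mathrm{KL}(\pi_\star\|\pi_t)$. The known guarantee bounds $D_T/D_0$, so we study

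$$\mathcal R_T=\inf_{\gamma\in(0,1)^T}\ \sup_{\text{games with }D_0>0}\ \frac{D_T}{D_0}.$$

The *halving time* $T_{1/2}$ is the least $T$ with $\mathcal R_T<1/2$. Taking the supremum over all references and admissible rewards instead defines $T^{\rm adm}_{1/2}\ge T_{1/2}$.

A *fixed-coefficient method* with $N$ evaluations computes $\theta^0=0$ and $\theta^k=\sum_{j<k}c_{kj}\mathsf G(\theta^j)$, and outputs $\pi_{\theta^N}$. The real coefficients $c_{kj}$ do not depend on the game. Examples are tabular Nash-MD, optimistic mirror descent, extragradient, and Nash-RS with $N=2T$.

### 2.1 An Accelerated Schedule

Let $\delta_k=2\beta\rho^k/L$. Define blocks $\mathsf h_k$, with total step length $S_k$, by

$$\mathsf h_0=(1/L),\qquad \mathsf h_k=\big(\mathsf h_{k-1},\ \rho^{-1}e^{-2\delta_k}S_{k-1},\ \mathsf h_{k-1}\big).\tag{2.2}$$

The factor $e^{-2\delta_k}$ shortens the silver step to allow for the change of geometry within a block.

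**Theorem 2.1 (Acceleration).** *Let $\tau\le1/5$, and let $K$ be the largest integer with $\delta_K\le1$. If $\mathsf h_K$ is repeated periodically, then for every admissible reward and every $T$,*

$$D_T\le2\exp\big(-c\,\tau^{1+\nu}T\big)\,D_0,$$

*where $c>0$ is an absolute constant.*

The proof is in Appendix A.

### 2.2 Lower Bounds

**Theorem 2.2 (Preference games).** *There is an absolute $c>0$ such that $T_{1/2}\ge c\,\tau^{-3/2}/\log^2(1/\tau)$ for all sufficiently small $\tau$.*

**Theorem 2.3 (Admissible rewards).** *As $\tau\to0$, we have $T^{\rm adm}_{1/2}=\tau^{-1-\nu+o(1)}$.*

Both proofs play two kinds of instance against each other. Instances that start near the equilibrium limit the total length of the short steps. For games, they are provided by the following lemma.

**Lemma 2.4 (Cyclic games).** *Every fixed-coefficient method with $N$ evaluations has a real polynomial $Q$, with $\deg Q\le N$ and $Q(1)=1$, such that its worst-case KL ratio over games is at least $\max_{|\omega|\le\beta/\varpi}|Q(i\omega)|^2$. For Nash-RS, $Q(z)=P(1-z^2)$ with $P(\lambda)=\prod_t(1-\gamma_t\lambda)$.*

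A second kind of instance shows that short steps are indispensable. Set

$$\ell=\lceil\log_2\beta\rceil,\qquad\sigma=\frac1{256\,\ell},\qquad h=C_0\,\tau\ell^2,$$

where $C_0$ is a sufficiently large absolute constant.

**Lemma 2.5 (Long steps do not suffice).** *Let $\tau$ be sufficiently small and $T\le\tau^{-2}$. If $\sum_{t:\gamma_t\le h}\gamma_t\le\sigma/2$, then some game has $D_T\ge0.9\,D_0>0$.*

The lemma places no restriction on the order or the total length of the steps exceeding $h$. The proofs are in Appendices B–D.

## 3 THE OPTIMAL ASYMPTOTIC RATE

Close to the equilibrium, the Gibbs response is nearly linear, uniformly over games. Skew-symmetry then determines the best possible rate.

**Theorem 3.1 (Exact rate).** *For every $\tau>0$,*

$$\lim_{T\to\infty}\mathcal R_T^{1/T}=e^{-4\operatorname{arcsinh}(\varpi\tau)}.$$

*Moreover, every fixed-coefficient method with $2T$ evaluations has worst-case KL ratio at least $e^{-4T\operatorname{arcsinh}(\varpi\tau)}$.*

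At $\tau=1/2$, the value used in the Nash-RS experiments, the limiting factor is about $0.0072$. The constant-step guarantee is $0.8$. The proof is in Appendix B.

## 4 COMPARISON WITH EXISTING GUARANTEES

Table 1 collects the bounds. Nash-RS is polynomially slower than extragradient at halving the error under every schedule. In the limit of high accuracy, a suitable schedule improves on the published extragradient and mirror-prox rates, and no retuning of those methods can beat it.

**Table 1:** Worst-case guarantees for exact updates. On games, one iteration uses two evaluations of $\mathsf G$.

| Method | Halving time | Asymptotic KL factor per iteration |
|---|---|---|
| Nash-RS, step $1/L$ (Anonymous, 2026) | $O(\tau^{-2})$ | at most $(1+\tau^2)^{-1}$ |
| EGPO (Zhou et al., 2025) | $O(\tau^{-1})$ | at most $(1+\tau/3)^{-1}$ |
| Mirror prox (Tiapkin et al., 2025) | $O(\tau^{-1})$ | at most $(1+2\tau)^{-1}$ |
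| **Nash-RS, best schedule** | $\widetilde\Omega(\tau^{-3/2})$ and $O(\tau^{-1-\nu})$ | exactly $(\varpi\tau+\sqrt{1+\varpi^2\tau^2})^{-4}$ |
| **Same update, admissible rewards** | $\tau^{-1-\nu+o(1)}$ | at most $\exp(-c\tau^{1+\nu})$ for $\tau\le1/5$ |

## 5 CONCLUSION

Step sizes alone improve the dependence of Nash-RS on $\tau$ and give it the best asymptotic rate of any fixed-coefficient method. They cannot give it the halving time of extragradient.

We have not determined the halving exponent for preference games, which lies between $3/2$ and $1+\nu$. Our lower bounds concern multiplicative guarantees, and Lemma 2.5 uses references with very small probabilities. Adaptive or random steps, finite rejection samples and neural policies are outside the analysis.

## A PROOF OF THEOREM 2.1

Let $f=\mathrm{KL}(\cdot\|\mu)-\mathcal Z$, $f_t=f(\pi_t)$, $g_t=\theta_t-\nabla\mathcal Z(\pi_t)$ and $V_t=\operatorname{Var}_{\pi_t}(g_t)$. Each $\theta_t$ is a convex combination of $0$ and reward gradients, so $\operatorname{osc}g_t\le2\beta$. Since $\pi_{t+1}\propto\pi_te^{-\gamma_tg_t}$, every policy $w$ satisfies

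$$\gamma_t\langle g_t,\pi_t-w\rangle=\mathrm{KL}(w\|\pi_t)-\mathrm{KL}(w\|\pi_{t+1})+\mathrm{KL}(\pi_t\|\pi_{t+1}).\tag{A.1}$$

For a run of steps $s\le t<e$ with total length $S$, define

$$\Gamma=\sum_{s\le t<e}\big[\gamma_t(f_t-f_e)-\mathrm{KL}(\pi_t\|\pi_{t+1})\big].$$

Concavity of $\mathcal Z$ gives $\langle g_t,\pi_t-w\rangle\ge f_t-f(w)+\mathrm{KL}(w\|\pi_t)$. Summing (A.1) yields

$$\mathrm{KL}(w\|\pi_e)+\sum_{s\le t<e}\gamma_t\mathrm{KL}(w\|\pi_t)+S(f_e-f(w))+\Gamma\le\mathrm{KL}(w\|\pi_s).\tag{A.2}$$

We use two consequences of Taylor's theorem.

- If $\operatorname{osc}X\le\delta$, then $\log\mathbb Ee^{X-\mathbb EX}$ lies within a factor $e^{\delta}$ of $\frac12\operatorname{Var}X$. Indeed, all intermediate tilted densities lie in $[e^{-\delta},e^\delta]$.
- If $p/q\in[e^{-\delta},e^\delta]$ pointwise, then $\mathrm{KL}(p\|q)\le e^\delta\mathrm{KL}(q\|p)$. Indeed, $p\log(p/q)-p+q=(p-q)^2/(2\xi)$ for some $\xi$ between $p$ and $q$.

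**Lemma A.1.** *Every run of $\mathsf h_k$ with $k\le K$ satisfies $\Gamma\ge\frac12e^{-5\delta_k}S_k^2V_e$.*

*Proof.* Since $2+\rho^{-1}=\rho$, we have $S_k\le\rho S_{k-1}$, and hence $2\beta S_k\le\delta_k$.

For $k=0$, convexity, relative smoothness and (A.1) give, for every $w$,

$$f_e+\langle g_e,w-\pi_e\rangle\le f(w)\le f_s+L\big[\mathrm{KL}(w\|\pi_e)-\mathrm{KL}(\pi_s\|\pi_e)\big].$$

Thus $\Gamma\ge\langle g_e/L,w-\pi_e\rangle-\mathrm{KL}(w\|\pi_e)$. Maximizing over $w$ gives $\Gamma\ge\log\mathbb E_{\pi_e}e^{(g_e-\mathbb Eg_e)/L}\ge\frac12e^{-\delta_0}S_0^2V_e$.

For $k\ge1$, write $\delta=\delta_k$, $S=S_{k-1}$, $u=e^{-2\delta}/\rho$ and $b=uS$. Let $m$ index the middle step, and let $\Gamma_1,\Gamma_2$ belong to the two halves. Put $\Lambda=\mathrm{KL}(\pi_m\|\pi_{m+1})$ and $\Delta=f_m-f_e$. Then

$$\Gamma=\Gamma_1+\Gamma_2-\Lambda+(S+b)\Delta .$$

Apply (A.2) to the second half, first with $w=\pi_m$ and then with $w=\pi_e$. In the second case also use (A.1) and convexity at step $m$. This gives

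$$\mathrm{KL}(\pi_m\|\pi_e)+\Gamma_2-\Lambda\le S\Delta,\qquad \Gamma_2-\Lambda\le\mathrm{KL}(\pi_e\|\pi_m)-b\Delta .$$

Multiply the first inequality by $e^\delta$ and add the second. Since $\pi_e/\pi_m\in[e^{-\delta},e^\delta]$, we obtain $(e^\delta S-b)\Delta\ge(1+e^\delta)(\Gamma_2-\Lambda)$. Therefore

$$\Gamma\ge\Gamma_1-M\Lambda+M\Gamma_2,\qquad M=\frac{2+u+e^{-\delta}}{1-ue^{-\delta}} .$$

At $\delta=0$ we have $M=\rho^2$, and in general $2\le M\le\rho^2$. By Jensen's inequality the numerator is at least $e^{-0.54\delta}$ times its value at zero. The denominator is at most $1+2.13\delta$ times its value at zero. Hence $M\ge\rho^2e^{-2.7\delta}$.

Since $5\delta_{k-1}\le2.1\delta$, the induction hypothesis gives

$$M\Lambda\le\tfrac12\rho^2e^\delta b^2V_m=\tfrac12e^{-3\delta}S^2V_m\le\Gamma_1.\tag{A.3}$$

It follows that $\Gamma\ge M\Gamma_2\ge\frac12e^{-4.8\delta}\rho^2S^2V_e$, which proves the claim. □

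*Proof of Theorem 2.1.* Take $w=\pi_\star$ in (A.1) and (A.2). Within a block, $D_m+\Gamma_1\le D_s$, and (A.3) gives $\Lambda\le\Gamma_1/2$. Thus

$$D_e\le D_{m+1}\le D_m+\Lambda\le\tfrac12(D_s+D_m)\le D_s .$$

By induction on $k$, no iterate inside a block has error above $D_s$. Applying (A.2) to the whole block gives $D_e+bD_m\le D_s$. Eliminating $D_m$, we find $(1+2b)D_e\le(1+b)D_s$.

We have $\sum_{k\le K}\delta_k<2$ and $\delta_K>1/\rho$. Also $K\ge1$, because $\tau\le1/5$. Hence $S_{K-1}\ge e^{-4}\rho^{K-1}/L$, and the middle step of $\mathsf h_K$ is at least an absolute constant times $\tau$. The block has $2^{K+1}-1\le2(L\tau/2)^\nu\le2\tau^{-\nu}$ steps. Iterating over blocks proves the theorem. □

## B PROOFS OF LEMMA 2.4 AND THEOREM 3.1

*Proof of Lemma 2.4.* For odd $n$, let $A_0$ be the skew-symmetric circulant matrix with $A_0(i,j)=\frac12$ when $j-i\in\{1,\dots,(n-1)/2\}$ modulo $n$. It annihilates constants and has eigenvalues $\pm\frac i2\cot(\varpi/2n)$. Let $v\ne0$ lie in the corresponding real plane. For $0\le a<1$ and small $\epsilon$, consider the game

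$$A=aA_0+\epsilon\tau(v\mathbf 1^\top-\mathbf 1v^\top),\qquad \mu\propto e^{-\epsilon v}.$$

Its equilibrium is uniform, with logits $\theta_\star=\epsilon v$. For $\theta=O(\epsilon)$,

$$\mathsf G(\theta)=(I-B)\theta_\star+B\theta+O(\epsilon^2),\qquad B=a\beta A_0/n .$$

By induction, $\theta^N=P_N(B)(I-B)\theta_\star+O(\epsilon^2)$, where $\deg P_N<N$ and $P_N$ depends only on the method. Put $Q(z)=1-(1-z)P_N(z)$.

As $\epsilon\to0$, the KL ratio tends to $\|Q(B)v\|^2/\|v\|^2=|Q(i\omega)|^2$, with $\omega=a\beta\cot(\varpi/2n)/(2n)$. These values of $\omega$ cover $[0,\beta/\varpi)$, and $|Q(i\omega)|$ is even and continuous. For Nash-RS, step $t$ multiplies the linearized error by $I-\gamma_t(I-B^2)$. □

*Proof of Theorem 3.1.* By Bernstein's inequality, a polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ has modulus at most $e^{N\operatorname{arcsinh}y}$ at $\pm iy$, for $y>0$. Rescaling and using $Q(1)=1$, we get

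$$\max_{|\omega|\le\beta/\varpi}|Q(i\omega)|\ge e^{-N\operatorname{arcsinh}(\varpi\tau)}.$$

Lemma 2.4 with $N=2T$ gives the lower bound.

For the upper bound, fix a game. Let $e=\theta-\theta_\star$, centered under $\pi_\star$, and let $\|e\|$ be its norm in $L^2(\pi_\star)$. All logits that occur have $\operatorname{osc}e\le2\beta$. Taylor expansion along the policies proportional to $\pi_\star e^{se}$ gives

$$\mathrm{KL}(\pi_\star\|\pi_\theta)\asymp\|e\|^2,\qquad\|\pi_\theta-\pi_\star-\pi_\star e\|_1=O(\|e\|^2),$$

with constants depending only on $\tau$. Hence $\mathsf G(\theta)-\theta_\star=Be+O(\|e\|^2)$, where $Be$ is the centered version of $\beta A(\pi_\star e)$. The operator $B$ is skew-adjoint.

Pick's inequality states that a real skew-symmetric $n\times n$ matrix with entries in $[-\frac12,\frac12]$ has spectral norm at most $\frac12\cot(\varpi/2n)\le n/\varpi$. This gives $\|B\|\le\beta/\varpi$ for uniform weights. Duplicating responses extends the bound to rational weights, and continuity extends it to all weights. Thus $I-B^2$ is self-adjoint with spectrum in $[1,\kappa]$.

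Fix $r$, and take as steps the reciprocals of the $r$ Chebyshev nodes of $[1,\kappa]$. These steps lie in $(0,1)$. The block maps $e$ to an error of norm at most

$$2\varrho^r\|e\|+C_{r,\tau}\|e\|^2,\qquad\varrho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}=e^{-2\operatorname{arcsinh}(\varpi\tau)}.$$

Choose $r$ with $3\varrho^r<1$. Steps of size $1/L$ contract $D_t$ by $(1+\tau^2)^{-1}$ (Anonymous, 2026, Theorem 2.3), and $D_0\le\beta$. So a number of such steps depending only on $r$ and $\tau$ ensures $C_{r,\tau}\|e\|\le\varrho^r$, without increasing $D_t$. Each later Chebyshev block contracts $\|e\|$ by $3\varrho^r$. Adding fewer than $r$ initial steps covers every large horizon. Hence $\limsup_T\mathcal R_T^{1/T}\le3^{2/r}\varrho^2$. Now let $r\to\infty$. □

## C PROOFS OF LEMMA 2.5 AND THEOREM 2.2

### C.1 Proof of Lemma 2.5

**Selecting steps.** Split the schedule into consecutive epochs, closing an epoch as soon as its total length reaches $\sigma$. A final remainder has length below $\sigma$. We select one or two steps in each complete epoch.

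If the largest step is at least $64\sigma^2$, select it. The other steps of that epoch total less than $\sigma$.

Otherwise the epoch has length below $2\sigma$, and its steps above $h$ total at least $\sigma/2$. These steps fall into at most $\ell$ dyadic classes $(z,2z]$, so one class totals at least $\sigma/(2\ell)=128\sigma^2$. It has $n\ge\max\{2,\sigma/(4\ell z)\}$ members. Some two consecutive members are therefore separated by total length at most $2\sigma/(n-1)\le16\ell z$. Select both.

Let $t_1<\dots<t_m$ be the selected indices, with $t_0=-1$ and $t_{m+1}=T$. Put

$$b_k=\gamma_{t_k},\qquad \alpha_k=1-\prod_{t_k<t<t_{k+1}}(1-\gamma_t)\le\sum_{t_k<t<t_{k+1}}\gamma_t .$$

For small $\tau$, both cases give

$$b_k>h,\qquad\alpha_k\le4\sigma\le\tfrac1{64},\qquad\alpha_{k-1}\alpha_k\le b_k/4.\tag{C.1}$$

*Phase $k$* consists of the iterates $t_k<t\le t_{k+1}$. Let $W=10\ell$, and define

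$$u_0=2W,\qquad u_{t+1}=(1-\gamma_t)u_t+2W\,\mathbf 1\{t\text{ is selected}\}.$$

An epoch adds at most $4W$ and discounts earlier contributions by a factor at most $e^{-\sigma}$. Hence $u_t\le5W/\sigma$.

**An auxiliary system.** Index rows and columns by $\{o,0,1,\dots,m\}$. Put $R_0=W$, and for $k\ge1$ put

$$U_k=\frac{u_{t_{k+1}}+W(1+2\alpha_k)}{b_k(1-\alpha_{k-1})(1-\alpha_k)-\alpha_{k-1}\alpha_k},\qquad R_k=W+\alpha_{k-1}U_k .$$

By (C.1) the denominator is at least $h/2$. So $0<U_k\le12W/(\sigma h)\le\beta/16$ once $C_0$ is large. Define $V(o,j)=0$ and, for $k\ge0$,

$$V(k,j)=\begin{cases}-R_k+U_k,&j=k-1\ge0,\\-R_k-2W,&j=k,\\-R_k,&\text{otherwise.}\end{cases}$$

Let $c_o=0$, and $c_j=W$ for $j\ne o$. Let $p(x)=\operatorname{softmax}(x)$ and $q(p)=\operatorname{softmax}(-c-V^\top p)$. Consider

$$x_{t+1}=(1-\gamma_t)x_t+\gamma_tVq(p(x_t)),\tag{C.2}$$

with $x_0(o)=0$, $x_0(0)=2W+3W\alpha_0/(1-\alpha_0)$, and $x_0(k)=-R_k$ for $k\ge1$.

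For every row $i$, the cost $c_j+V(i,j)$ is minimized at $j=i$, by a margin of at least $W$. Also $|V|\le\beta$ and $2(m+1)e^{2-W}\le\tau$. Suppose $x(i)$ exceeds all other coordinates of $x$ by at least $W-2$. Then $p(x)$ is within $\tau$ of the point mass at $i$ in $\ell_1$. The column costs therefore move by at most $1$, so $q(p(x))$ is also within $\tau$ of that point mass. Consequently

$$\|Vq(p(x))-V(\cdot,i)\|_\infty\le1.\tag{C.3}$$

**The trajectory.** Let $\bar x_t$ follow (C.2) with $Vq$ replaced by $V(\cdot,k)$ during phase $k$. For $k\ge1$, coordinate $k$ stays at $-R_k$ until phase $k-1$ and rises to $-W$ during that phase. Step $t_k$ then sends it to $-W+b_k(1-\alpha_{k-1})U_k$. By the choice of $U_k$, it ends phase $k$ at $u_{t_{k+1}}$. Coordinate $0$ likewise ends phase $0$ at $u_{t_1}$.

Since $V(k,k)<0$, reading the recursion backward gives $\bar x_t(k)\ge u_t$ throughout phase $k$. During this phase, coordinates $i>k$ are at most $-W$. For $0\le i<k$, the difference $u_t-\bar x_t(i)$ vanishes at the end of phase $i$. It then stays nonnegative, because $V(i,j)<0$ for $j\ge i$, and it gains $2W$ at step $t_k$. So it is at least $2W(1-\alpha_k)\ge W$ in phase $k$. The same bound holds for $u_t-\bar x_t(o)=u_t$.

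Coordinate $k$ thus leads by at least $W$ throughout phase $k$. By (C.3) and induction, $\|x_t-\bar x_t\|_\infty\le1$ for all $t$.

By (C.3) and Brouwer's theorem, the map $x\mapsto Vq(p(x))$ has a fixed point $x_\star$ within $1$ of $V(\cdot,o)$. Put $p_\star=p(x_\star)$ and $q_\star=q(p_\star)$. The distribution $p_\star$ has mass at least $1-\tau$ on $o$ and entropy $O(1)$. Since $x_t(o)=0$ and $\|x_t\|_\infty\le\beta$,

$$\mathrm{KL}(p_\star\|p(x_t))=\max_i\bar x_t(i)+O(1).$$

This is at most $2.05W+O(1)$ at $t=0$, and at least $1.96W-O(1)$ at both $t=0$ and $t=T$. The ratio of final to initial error exceeds $0.9$ for small $\tau$.

**Realization as a preference game.** We use the classical symmetrization in which a response is a pair $(i,j)$ of a row and a column. Let

$$C(i,j)=V(i,j)-x_0(i)+c_j,\qquad\widetilde C(i,j)=C(i,j)-(C^\top p_\star)_j .$$

Then $|C|\le\beta/16+7W\le\beta/8$, so $|\widetilde C|\le\beta/4$. Hence

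$$A\big((i,j),(i',j')\big)=\tau\big(\widetilde C(i,j')-\widetilde C(i',j)\big),\qquad\mu=p(x_0)\otimes q_\star$$

defines a game. Direct substitution gives $(p'\otimes q')^{\rm G}=\operatorname{softmax}(Vq')\otimes q(p')$. The equilibrium is therefore $p_\star\otimes q_\star$. Two Gibbs responses map $p'\otimes q_\star$ to $\operatorname{softmax}(Vq(p'))\otimes q_\star$. So the iterates of (2.1) are exactly $p(x_t)\otimes q_\star$, and $D_t=\mathrm{KL}(p_\star\|p(x_t))$. □

### C.2 Proof of Theorem 2.2

Suppose a schedule has worst-case ratio below $1/2$. We may assume $T\le\tau^{-2}$. Lemma 2.4 gives $|P|\le1$ on $[1,\kappa]$, and the same bound holds on $[0,1]$ because $0<\gamma_t<1$. By the extremal growth property of Chebyshev polynomials,

$$\prod_t(1+\gamma_t/h)=P(-1/h)\le\exp\Big(T\operatorname{arccosh}\big(1+\tfrac2{h\kappa}\big)\Big)\le\exp\big(2T/\sqrt{h\kappa}\big).$$

Since $1+z\ge2^z$ on $[0,1]$, we obtain $\sum_{\gamma_t\le h}\gamma_t\le10\,T\tau\sqrt h$. By Lemma 2.5 this sum exceeds $\sigma/2$. Thus $T\ge\sigma/(20\tau\sqrt h)=\Omega(\tau^{-3/2}\ell^{-2})$. □

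## D PROOF OF THEOREM 2.3

Theorem 2.1 gives the upper bound. For the lower bound we strengthen the estimate on short steps, using the nonlinear instances that admissible rewards allow near the optimum.

### D.1 Euclidean Instances

**Lemma D.1.** *Suppose a schedule has $D_T\le D_0$ for all references and admissible rewards. Let $\Psi\ge0$ be convex and $1$-smooth on $\mathbb R^d$, with $\Psi(0)=0$. Then every trajectory of*

$$x_{t+1}=(1-\gamma_t)x_t-\gamma_t\beta^2\nabla\Psi(x_t)\tag{D.1}$$

*satisfies $\|x_T\|\le\|x_0\|$.*

*Proof.* Assume $x_0\ne0$. Identify $\mathbb R^d$ with the centered functions in $L^2(\mathsf u)$, where $\mathsf u$ is uniform on $d+1$ responses. The function $\psi=\Psi^*-\frac12\|\cdot\|^2$ is convex and nonnegative, with $\psi(0)=0$. Let $E$ be the convex hull of $(0,0)$ and the pairs $(g_t,\psi(g_t))$, where $g_t=\nabla\Psi(x_t)$. For small $\epsilon$, set $\mu\propto e^{\epsilon x_0}$ and

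$$\mathcal C=\{1+\epsilon g-\epsilon^2r:(g,r)\in E\},\qquad\mathcal Z(\pi)=-\epsilon\,\mathbb E_\pi x_0-\beta^2\max_{\zeta\in\mathcal C}\mathbb E_\pi\log\zeta .$$

This reward is concave. At full-support $\pi$ the maximizer is unique, so $\mathcal Z$ is differentiable there, with gradient $O(\epsilon\beta^2)$. The function $\min_{\zeta\in\mathcal C}\sum\pi\log(\pi/\zeta)$ is convex in $\pi$ by joint convexity, which gives the curvature bound. Hence $\mathcal Z$ is admissible.

Up to a constant, the loss is $\mathrm{KL}(\pi\|\mathsf u)+\beta^2\max_\zeta\mathbb E_\pi\log\zeta$. It is nonnegative, and it vanishes at $\mathsf u$ by Jensen's inequality. So $\pi_\star=\mathsf u$.

If $\pi/\mathsf u=1+\epsilon x_t+o(\epsilon)$, then uniformly on $E$,

$$\epsilon^{-2}\,\mathbb E_\pi\log\zeta\ \longrightarrow\ \langle x_t,g\rangle-\tfrac12\|g\|^2-r\ \le\ \langle x_t,g\rangle-\Psi^*(g)\ \le\ \Psi(x_t).$$

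Equality holds throughout exactly at $(g_t,\psi(g_t))$. The maximizer therefore has $\log\zeta=\epsilon g_t+o(\epsilon)$. By induction $\pi_t/\mathsf u=1+\epsilon x_t+o(\epsilon)$, and $D_T/D_0\to\|x_T\|^2/\|x_0\|^2$. □

The next lemma extends the bending construction of Ye & Liu (2026) to include the decay in (D.1). In this appendix, $\alpha_t=\gamma_t\beta^2/2$.

**Lemma D.2.** *For every $c>1$ there are $a\ge2$ and $s_0\in(0,\frac12]$ with the following property. Consider a possibly empty run of steps with $\sum\gamma_t\le s_0$ and $\sum\alpha_t=S$, followed by one step with $\alpha>a$. Let $0\le\lambda\le X$ and $X>0$. Then there are a convex $1$-smooth $\phi\ge0$ on $\mathbb R^2$ and numbers $0\le\lambda'\le X'$ such that:*

1. *$\phi=0$ on $\{x\le\lambda,\ y\ge0\}$. Also $\partial_y\phi\le0$ everywhere, with equality when $y\ge\lambda'$.*
2. *From $(\lambda+X,0)$, the iteration $z\mapsto(1-\gamma_t)z-\alpha_t\nabla\phi(z)$ keeps $x\ge\lambda$ and $0\le y\le\lambda'$ until the last step. That step moves $y$ to $\lambda'+X'$.*
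3. *$X'\ge X(\alpha-a)/(c(a+S))$.*

*Proof.* Let $\epsilon=\min\{\frac12,\frac{c-1}2\}$, $\vartheta=\epsilon/(1+\epsilon)$, $C=(9/(\epsilon\vartheta))^{1/\epsilon}$ and $a=2C/\epsilon$. Choose $s_0\le1/C$ with $(1-2s_0)c\ge1+\epsilon$. By scaling, assume $X=c(a+S)$. Define

$$\mathcal K=\{(u,v):0\le v\le u/\epsilon,\ u^2+(v+\epsilon)^2\le\epsilon^2+(1+\epsilon)^2\}.$$

Its boundary contains a circular arc from $(1+\epsilon,0)$ to $(\epsilon,1)$, and $\mathcal K\subset[0,1+\epsilon]\times[0,1]$. For parameters $p,q$, let

$$\phi(x,y)=\max_{(u,v)\in\mathcal K}\big[u(x-p)+v(q-y)-\tfrac12(u^2+v^2)\big].$$

Then $\nabla\phi=(u,-v)$, where $(u,v)$ is the projection of $(x-p,q-y)$ onto $\mathcal K$. The point reached just before the last step is a bounded continuous function of $(p,q)$. By Brouwer's theorem we can choose $(p,q)$ so that this point is $(p+\epsilon,q-1)$. The gradient there is $(\epsilon,-1)$.

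Along the run, $y\ge0$ and

$$x\ge(1-s_0)(\lambda+X)-(1+\epsilon)S\ge\lambda+a .$$

So $x$ is nonincreasing, $x-p\ge\epsilon$, and $p\ge\lambda+C/\epsilon$.

We claim that $q\le C$, and may assume $q\ge2$. Put $w=(x-p,\ q-y+\epsilon)$ and $m=w_2/w_1$. Suppose $q-y\ge2$. If $m<\vartheta$, the projection is $(1+\epsilon,0)$. If $m>1/\vartheta$, it is $(\epsilon,1)$. Otherwise it lies on the arc, with $(u,v+\epsilon)$ parallel to $w$. In every case $mu-v\ge\epsilon v$, and $v>0$ implies $m\ge\vartheta$.

The next iterate is $w^+=(1-\gamma_t)w+\gamma_t(-p,q+\epsilon)-\alpha_t(u,v)$. It satisfies

$$w_2^+-mw_1^+\ge\epsilon\alpha_tv,\qquad w_2\le w_2^++\alpha_tv .$$

Hence $w_2^+>0$ and $m/m^+\le1-\epsilon\alpha_tv/w_2^+\le(w_2^+/w_2)^\epsilon$. So $mw_2^\epsilon$ does not decrease in such a step. At the first iterate with $v>0$ we still have $y=0$, and $mw_2^\epsilon\ge\vartheta q^\epsilon$. At the first iterate with $q-y<2$, which comes later, $mw_2^\epsilon\le9/\epsilon$. This proves $q\le C$.

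Take $\lambda'=q$. For $x\le\lambda$ and $y\ge0$, we have $u(x-p)+v(q-y)\le C(v-u/\epsilon)\le0$ on $\mathcal K$. Also $\mathcal K$ is closed under setting $v=0$. These two facts give (1). Along the run, $y\le(q-1)/(1-s_0)\le q$. The last step moves $y$ to at least $\alpha$, so $X'\ge\alpha-C\ge\max\{\alpha-a,\lambda'\}$. This gives (2) and (3). □

### D.2 Choosing Checkpoints

Let $b_1,\dots,b_{n-1}\ge0$. A set $J$ of indices cuts this sequence into $|J|+1$ possibly empty *gaps*. Give a gap the weight $a+\sum_{t\in\text{gap}}(a+b_t)$, and define

$$\operatorname{cost}(J)=\prod_{\text{gaps}}\text{weight}\cdot\prod_{t\in J}\frac c{b_t}.$$

The proof of the next lemma follows Jung et al. (2026) and Ye & Liu (2026).

**Lemma D.3.** *If $\omega>1/\nu$ and $c=4^{\omega-1/\nu}$, then $\min_J\operatorname{cost}(J)\le an^\omega$.*

*Proof.* We use induction on $n$, the case $n=1$ being trivial. The minimum cost $V$ is continuous in $b$. By the induction hypothesis it tends to zero as $\max_t b_t\to\infty$. We may therefore assume that $b$ maximizes $V$.

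Splitting a gap at $t$ into gaps of weights $x,y$ multiplies the cost by $cxy/(b_t(x+y+b_t))$. This factor is strictly increasing in $x$ and $y$. Thus the log-cost is submodular on the indices with $b_t>0$, and optimal sets are closed under intersection.

If some $t$ belonged to every optimal set, decreasing $b_t$ would increase $V$. So $\emptyset$ is optimal at every maximizer. It is not the only optimal set, since otherwise increasing a step would increase $V$. Two nonempty optimal sets must intersect, since by strict monotonicity their union would otherwise be cheaper. Hence there is a least nonempty optimal set $J$.

Suppose $J$ contained two indices. Perturb their two values slightly, keeping the product fixed and increasing the sum. This gives a maximizer at which $\emptyset$ is not optimal, a contradiction.

So $J=\{t\}$, and $V=x+y+b_t=cxy/b_t$, where $x,y$ are the minimum costs of the two sides. Equivalently, $1=(x+y)/V+cxy/V^2$. If $V>an^\omega$, the induction hypothesis gives, for $\xi=t/n$ and $r=1/\nu$,

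$$1<\xi^\omega+(1-\xi)^\omega+c\,\xi^\omega(1-\xi)^\omega\le(1+\xi^r)\big(1+(1-\xi)^r\big)-1 .$$

The last product is symmetric about $\frac12$, and it equals $2$ at $\xi=0$ and at $\xi=\frac12$. On $(0,\frac12]$ its derivative has the sign of $(1-\xi)^{1-r}-\xi^{1-r}+1-2\xi$. This function is concave and vanishes at $\frac12$, so it can change sign only from negative to positive. The product is therefore at most $2$, a contradiction. □

For a threshold $b>0$, let $N_b=\#\{t:b_t>b\}$. Form $J_b$ from these indices together with an optimal set in each of the $N_b+1$ intervals that they delimit. Lemma D.3 and the AM–GM inequality give

$$\operatorname{cost}(J_b)\le b\left[\frac{ca}b\Big(\frac n{N_b+1}\Big)^\omega\right]^{N_b+1}.$$

If $\operatorname{cost}(J_b)\ge1$, then either the bracket is at least $\frac12$ or $N_b\le\log_2b$. In the first case $N_b\le n(2ca/b)^{1/\omega}$. Integrating over $b$ shows that, for $H\ge2$,

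$$\operatorname{cost}(J_b)\ge1\ \text{ for all }b\le H\quad\Longrightarrow\quad\sum_t\min\{b_t,H\}\le C_{\omega,a}\,nH^{1-1/\omega}+H\log_2H.\tag{D.2}$$

### D.3 Completing the Proof

Fix $\eta\in(0,\nu)$. Suppose a schedule with $T\le\tau^{-1-\nu+\eta}$ has ratio below $1/2$ for all references and admissible rewards. Choose $\omega$ with $\nu-\eta<1/\omega<\nu$. Take $c$ from Lemma D.3 and $a,s_0$ from Lemma D.2. Put $b_t=(\alpha_t-a)_+$ and $H=h\beta^2/2$.

Let $B$ be the right side of (D.2) with $n=T+1$. For small $\tau$,

$$2\tau^2(B+aT)=O\big(T\tau^{1+1/\omega}\ell^2+h\ell\big)\le\min\{s_0,\sigma/2\}.\tag{D.3}$$

Fix $b\le H$ and consider a gap of $J_b$. All its steps have $b_t\le H$. Within the gap the empty set is optimal, so every set there costs at least $a\ge1$. Applying (D.2) to the gap, and then (D.3), shows that its steps $\gamma_t$ total at most $s_0$.

We can therefore apply Lemma D.2 to each of the first $k=|J_b|$ gaps and the step that follows it. Start from $(\lambda_1,X_1)=(0,1)$, and use each output pair as the next input. This gives functions $\phi_1,\dots,\phi_k$. Let

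$$\Psi(x)=\tfrac12\sum_{i=1}^k\phi_i\big(x^{(i)},x^{(i+1)}\big)\quad\text{on }\mathbb R^{k+1}.$$

It is nonnegative, convex and $1$-smooth, and it vanishes at the origin.

Run (D.1) from the first unit vector. By properties (1) and (2), only $\phi_i$ acts on coordinates $i$ and higher during gap $i$ and the step that follows it. During the final gap, the last coordinate loses at most a fraction $s_0$ of its value. Each gap's weight is at least $a+\sum\alpha_t$, and the final gap has weight at least $2$. Property (3) thus gives

$$\|x_T\|\ge(1-s_0)X_{k+1}\ge1/\operatorname{cost}(J_b).$$

By Lemma D.1, $\operatorname{cost}(J_b)\ge1$. This holds for every $b\le H$, so (D.2) applies to the whole schedule. With (D.3) it gives

$$\sum_{\gamma_t\le h}\gamma_t\le2\tau^2(B+aT)\le\sigma/2 .$$

Lemma 2.5 now provides a game, and hence an admissible reward, with $D_T\ge0.9D_0$. This contradiction proves $T^{\rm adm}_{1/2}>\tau^{-1-\nu+\eta}$ for all sufficiently small $\tau$. □
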